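# High-Dimensional Minimax Limits of Blind Generalized Eigenvector Estimation from Gaussian Data and Their Application

Claude

*Autonomous unpublished manuscript*

Blind receivers estimate the maximum-SINR filter by the principal generalized eigenvector of two sample covariance matrices. We ask whether any other use of the data is better in the worst case. Our model has one complex Gaussian signal of unknown signature in Gaussian interference, whose unknown covariance has condition number at most $\kappa\le\infty$. Both sample sizes grow in proportion to the dimension. For every $\kappa$, we find the threshold below which no method can reliably detect or extract the signal, and above which a diagonally loaded eigenvector does both. Above the known threshold of the unloaded eigenvector, we prove that it is asymptotically minimax if and only if $\kappa$ is at least an explicit finite number. This gives a blind counterpart of the Reed–Mallett–Brennan rule, with a converse covering all receivers. As an application, sample canonical correlation analysis is shown to be asymptotically minimax for Gaussian data with unknown covariances and one nonzero canonical correlation, away from its critical value.

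## 1. INTRODUCTION

Generalized eigendecomposition is a standard way to extract a signal of unknown signature from interference of unknown covariance. It is used in spread-spectrum reception [1–3], source extraction [4], and canonical correlation analysis (CCA).

Let $\mathbf S_1$ and $\mathbf S_0$ be the $M\times M$ scatter matrices of $n$ signal-bearing and $m$ signal-free snapshots. The *eigenmethod* outputs the solution of

$$\mathbf S_1\mathbf w=\lambda\mathbf S_0\mathbf w \tag{1}$$

with the largest $\lambda$. Yang et al. [1] develop a fast modified Newton algorithm for an equivalent pencil. They judge it by how closely it follows the eigenmethod under strong interference. This leaves open how good the benchmark itself is.

When the signature is known, Reed, Mallett, and Brennan show that about $2M$ snapshots bring sample matrix inversion within 3 dB of the optimal signal-to-interference-plus-noise ratio (SINR) [5]. Later work on finite training includes [6, 7]. When the interference is instead known to be white, the problem is principal component analysis, whose phase transition [8, 9] cannot be improved by any test [10, 11].

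With both unknown, Nadakuditi and Silverstein locate the phase transition of the largest eigenvalue of (1) [12]. Johnstone and Onatski find the power envelope of tests based on the eigenvalues [13]. Eigenvector limits and the corresponding theory for CCA appear in [14–16]. However, these results concern restricted classes of procedures, while lower bounds for all estimators, such as that in [17], hold up to constants. Invariance does not settle the matter, because the Hunt–Stein theorem fails for the general linear group [18]. Moreover, common remedies such as diagonal loading are not invariant.

In this paper we allow every receiver. Let $M/n\to c_1$ and $M/m\to c_0$, and let $\gamma$ be the optimal SINR. Define

$$\rho_*=\frac{\gamma^2-c_1-c_0(1+\gamma)^2}{\gamma(\gamma+c_1)},\qquad 
\kappa_*=\frac{c_1+c_0(1+\gamma)}{c_0+c_1-c_0c_1}. \tag{2}$$

For Gaussian data with $\rho_*>0$, the eigenmethod attains the fraction $\rho_*$ of the optimal SINR. We prove that this is the best asymptotic guarantee over interference of condition number at most $\kappa$ exactly when $\kappa\ge\kappa_*$. We also find the detection and extraction threshold for every $\kappa$ and all ratios $c_0,c_1$, including those for which $\mathbf S_0$ is singular. To our knowledge, these minimax results are new. For $\kappa<\kappa_*$, we obtain the exact minimax SINR only in part of the range.

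The hard instances have covariances that differ from the identity in one direction. Kiefer and Schwartz used priors on such covariances to prove the admissibility of invariant tests in fixed dimension [19], and our CCA reduction uses their Gaussian integral. We also use the truncated second-moment method of [11, 20] and the secular-equation method of [21].

Section 2 formulates the problem. Section 3 derives a loaded receiver and states the optimality theorems. Section 4 applies them to multicarrier DS-CDMA and CCA, and Section 5 concludes. The proofs are in the appendices.

## 2. BLIND SIGNAL RECEPTION PROBLEM

### 2.1. Signal model

In the multicarrier DS-CDMA system of [1], the vector received on $M$ carriers at chip $j$ is

$$\mathbf x[j]=\mathbf h_1b_{\lfloor j/G\rfloor}a_j+\mathbf u[j],$$

where $G$ is the spreading gain and the chips $a_j=\pm1$ are known. We idealize the interference-plus-noise vectors $\mathbf u[j]$ as i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf R)$. The symbols are i.i.d. $\mathcal{CN}(0,1)$ and independent of the interference.

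Apply to the $G$ chips of each symbol a unitary transform whose first vector is the normalized code. This invertible operation produces one despread snapshot and $G-1$ signal-free ones. After $n$ symbols, with $\mathbf h=\sqrt G\,\mathbf h_1$ and $m=(G-1)n$, the data are

$$\mathbf y_i=\mathbf hb_i+\mathbf u_i\quad(1\le i\le n),\qquad \mathbf u_{n+1},\dots,\mathbf u_{n+m}. \tag{3}$$

We study (3) for general $m$ and $n$, and write

$$\mathbf S_1=\sum_{i\le n}\mathbf y_i\mathbf y_i^H,\qquad \mathbf S_0=\sum_{i>n}\mathbf u_i\mathbf u_i^H.$$

The sample version of the pencil in [1] is $(\mathbf S_1,\mathbf S_0+\mathbf S_1)$ up to scale factors, so it has the same principal vector as (1).

### 2.2. Minimax SINR problem

The optimal SINR and the fraction of it attained by a filter $\mathbf w$ are

$$\gamma=\mathbf h^H\mathbf R^{-1}\mathbf h,\qquad \rho(\mathbf w)=\frac{|\mathbf w^H\mathbf h|^2}{\gamma\,\mathbf w^H\mathbf R\mathbf w}.$$

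Fix $\gamma>0$ and $1\le\kappa\le\infty$. Let $\mathcal C_\kappa$ be the set of pairs $(\mathbf R,\mathbf h)$ with optimal SINR $\gamma$, where $\mathbf R\succ0$ has condition number at most $\kappa$. The case $\kappa=\infty$ allows arbitrary interferer powers.

A *receiver* is any measurable, possibly randomized, map from the data to a nonzero vector $\hat{\mathbf w}$. It may depend on $\gamma$ and $\kappa$. The minimax SINR fraction is

$$V_M(\kappa)=\sup_{\hat{\mathbf w}}\ \inf_{\mathcal C_\kappa}E\rho(\hat{\mathbf w}).$$

A detector of $\mathbf h\ne\mathbf 0$ is *consistent* if both error probabilities tend to zero uniformly. Misses are measured over $\mathcal C_\kappa$, and false alarms over all $\mathbf R$ of condition number at most $\kappa$. Throughout,

$$M\to\infty,\qquad M/n\to c_1\in(0,\infty),\qquad M/m\to c_0\in(0,\infty).$$

## 3. MINIMAX RECEPTION BY GENERALIZED EIGENDECOMPOSITION

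### 3.1. Eigenmethod reinterpretation

Let $0<\varepsilon\le1$, draw $\mathbf e$ uniformly from the unit sphere of $\mathbb C^M$, and set

$$\mathbf R=\mathbf I-(1-\varepsilon)\mathbf e\mathbf e^H,\qquad \mathbf h=\sqrt{\gamma\varepsilon}\,\mathbf e. \tag{4}$$

This pair belongs to $\mathcal C_{1/\varepsilon}$. The two kinds of snapshots have covariances $\mathbf I-\theta_0\mathbf e\mathbf e^H$ and $\mathbf I+\theta_1\mathbf e\mathbf e^H$, where

$$\theta_0=1-\varepsilon,\qquad \theta_1=\varepsilon(1+\gamma)-1.$$

The likelihood ratio against standard white data is

$$\mathcal L_{\mathbf e}=\frac{\exp(\mathbf e^H\mathbf A\mathbf e)}{(1-\theta_0)^m(1+\theta_1)^n},\qquad 
\mathbf A=\frac1\varepsilon\Big(\frac{\theta_1}{1+\gamma}\mathbf S_1-\theta_0\mathbf S_0\Big). \tag{5}$$

Thus the signal is hidden in a notch of the interference, and its effect is split between the two samples. We will see that, when $\rho_*>0$ and $\varepsilon=1/\kappa_*$, the largest eigenvalue of $\mathbf A/M$ tends to zero. The most probable direction then asymptotically solves (1). The eigenmethod is therefore asymptotically a Bayes rule, and its performance does not depend on $\mathbf R$.

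### 3.2. Loaded receiver derivation

For $L\ge0$, let $\mathbf w_L$ be the principal generalized eigenvector of $(\mathbf S_1,\mathbf S_0/m+L\mathbf I)$. The following *validated receiver* selects $L$ without knowing $\gamma$ or $\kappa$.

1. Set aside $k=\lfloor\sqrt M\rfloor$ snapshots of each kind, and form the scatter matrices from the rest.
2. Compute $\mathbf w_L$ for $L=jM^{-2}\operatorname{tr}(\mathbf S_0/m)$, $j=0,\dots,M^2$. Omit $j=0$ if $\mathbf S_0$ is singular.
3. For each candidate, let $T_L$ be the ratio of its output energies on the two reserved sets, signal-bearing over signal-free. Output the candidate with the largest $T_L$.

The associated detector declares a signal if $\max_LT_L>1+k^{-1/4}$.

For the analysis, take a sequence in $\mathcal C_\kappa$ with $\kappa<\infty$, scaled so that $\|\mathbf R\|=1$. Put $\boldsymbol\eta=\mathbf R^{-1/2}\mathbf h/\sqrt\gamma$. Call the sequence *regular* if the eigenvalue distribution of $\mathbf R$ and the spectral measure of $\mathbf R$ at $\boldsymbol\eta$ both converge. Every sequence has a regular subsequence, so asymptotic bounds valid for all regular sequences hold uniformly on $\mathcal C_\kappa$.

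For $s\le1$, define

$$\mathbf Q=[s\mathbf I+(1-s)\mathbf R^{-1}]^{-1},\qquad \mu_j=\lim\frac{\operatorname{tr}\mathbf Q^j}{M},\qquad t_j=\lim\gamma\,\boldsymbol\eta^H\mathbf Q^j\boldsymbol\eta,$$

$$\nu=s+1/t_1,\qquad \vartheta=\mu_2\,(c_1/t_1^2+c_0\nu^2).$$

**Theorem 1.** *Consider a regular sequence and $s\le1$ such that $0<c_0\mu_1\nu<1$ and $\vartheta<1$. If the loadings $L_M\ge0$ tend in probability to $(1-s)(1/\nu-c_0\mu_1)$, then, in probability,*

$$\rho(\mathbf w_{L_M})\longrightarrow\varrho(s):=\frac{t_1^2(1-\vartheta)}{\gamma(t_2+c_1\mu_2)}. \tag{6}$$

*The validated receiver attains $\rho\ge\varrho(s)-o_P(1)$.*

*Proof.* See Appendix A. □

*Remark 2.* The law of $\rho(\mathbf w_0)$ is unchanged by an invertible transformation of the snapshots. Taking $\mathbf R=\mathbf I$ and $s=1$ therefore shows that, if $\rho_*>0$, the eigenmethod attains $\rho\to\rho_*$ uniformly on $\mathcal C_\infty$. The proof of (6) requires of the symbol vector $\mathbf b$ only that it be independent of the interference and that $\|\mathbf b\|^2/n\to1$ in probability.

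### 3.3. Optimality analysis

The threshold is governed by

$$\Lambda(\kappa)=\min_{1/\kappa\le\varepsilon\le1}\left\{\frac{(1-\varepsilon)^2}{c_0}+\frac{[\varepsilon(1+\gamma)-1]^2}{c_1}\right\}. \tag{7}$$

**Theorem 3.** *In model (3), let $1\le\kappa\le\infty$.*

*(i) If $\Lambda(\kappa)<1$, then $V_M(\kappa)\to0$ and no detector is consistent.*

*(ii) If $\Lambda(\kappa)>1$, there is $\delta>0$ such that the validated receiver attains $\rho\ge\delta$ with probability tending to one, uniformly on $\mathcal C_\kappa$. Its detector is consistent.*

*Proof.* See Appendix B. □

At one end, $\Lambda(1)=\gamma^2/c_1$ gives the threshold of [8]. At the other,

$$\Lambda(\infty)=\frac{\gamma^2}{c_1+c_0(1+\gamma)^2}$$

gives the eigenvalue threshold of [12], which is thus a limit for all methods. In particular, if $c_0\ge1$, no receiver withstands arbitrary interference at any fixed SINR.

To describe the performance above the threshold, put

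$$u=\kappa-(\kappa-1)s,\qquad v=u+\gamma s,\qquad 
\Phi_\kappa(s)=\frac{\gamma^2-c_1u^2-c_0v^2}{\gamma(\gamma+c_1u^2)}. \tag{8}$$

**Theorem 4.** *In model (3), let $\kappa<\infty$. Suppose that $\Phi_\kappa$ attains a positive maximum $\bar\rho$ over $\mathbb R$ at a point $s\le1$. Then every sequence of receivers satisfies*

$$\inf_{\mathcal C_\kappa}\Pr\{\rho(\hat{\mathbf w})>\bar\rho+\delta\}\to0\qquad\text{for all }\delta>0.$$

*If, at this point, also*

$$s\ge0,\qquad \kappa\bar\rho(u-1)\le2u(1-\bar\rho), \tag{9}$$

*then $V_M(\kappa)\to\bar\rho$, and the validated receiver attains this limit.*

*Proof.* See Appendix C. □

**Theorem 5.** *In model (3), suppose that $\rho_*>0$.*

*(i) If $\kappa_*\le\kappa\le\infty$, then $V_M(\kappa)\to\rho_*$, and the eigenmethod is asymptotically minimax.*

*(ii) If $\kappa<\kappa_*$, then $\liminf V_M(\kappa)>\rho_*$. The validated receiver improves on the eigenmethod by a positive amount, uniformly on $\mathcal C_\kappa$. It is asymptotically minimax for all $\kappa$ sufficiently close to $\kappa_*$.*

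*Proof.* See Appendix D. □

*Remark 6.* The converses hold even for a receiver that knows the scenario has the form (4) and knows $\varepsilon$. They use Gaussian symbols, and so do not cover receivers that exploit a known finite alphabet. We do not treat the boundary $\Lambda(\kappa)=1$.

## 4. APPLICATIONS

### 4.1. Acquisition length in multicarrier DS-CDMA

Set $c_0=c_1/(G-1)$ in (2). By Theorem 5, the smallest asymptotic number of symbols per carrier that guarantees an SINR fraction $\rho\in(0,1)$ against all Gaussian interference in model (3) is

$$\frac nM=\frac{1+\rho\gamma+(1+\gamma)^2/(G-1)}{(1-\rho)\gamma^2}. \tag{10}$$

For $\rho=1/2$ and $\gamma\to\infty$, this becomes $m=2M$, the rule of [5]. The critical condition number is $\kappa_*=(G+\gamma)/(G-c_1)$.

The table evaluates these limits for $G=32$, the spreading gain used in [1].

| Optimal SINR | $n/M$ at the threshold ($\kappa=\infty$) | $n/M$ for a 3 dB loss | $\kappa_*$ at a 3 dB loss |
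|---|---|---|---|
| 0 dB | 1.129 | 3.258 | 1.04 |
| 10 d B | 0.049 | 0.198 | 1.56 |
| 20 dB | 0.033 | 0.076 | 7.00 |

In these cases, a modest spread of interference power already makes the eigenmethod asymptotically unimprovable in the worst case.

### 4.2. Canonical correlation analysis

Observe $N$ independent copies of a zero-mean, jointly circular Gaussian pair $(\mathbf x,\mathbf y)$. Let the dimensions be $M=\alpha_xN+O(1)$ and $n=\alpha_yN+O(1)$, where $\alpha_x,\alpha_y>0$ and $\alpha_x+\alpha_y<1$.

Let $\mathcal D_r$ be the class of all nonsingular joint covariances with exactly one nonzero canonical correlation, equal to $r\in(0,1)$. For a vector $\mathbf w$, let $\mathcal A(\mathbf w)$ be the squared modulus of the population correlation between $\mathbf w^H\mathbf x$ and the true canonical variate of $\mathbf x$. The sample canonical correlations have a phase transition [15] at

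$$r_c^4=\frac{\alpha_x\alpha_y}{(1-\alpha_x)(1-\alpha_y)}.$$

**Theorem 7.** *If $r<r_c$, then $\sup_{\hat{\mathbf w}}\inf_{\mathcal D_r}E\mathcal A(\hat{\mathbf w})\to0$, and no test of independence is uniformly consistent against $\mathcal D_r$. If $r>r_c$, then*

$$\sup_{\hat{\mathbf w}}\inf_{\mathcal D_r}E\mathcal A(\hat{\mathbf w})\longrightarrow
\frac{(1-\alpha_x)(1-\alpha_y)r^4-\alpha_x\alpha_y}{r^2\,[(1-2\alpha_x)(1-\alpha_y)r^2+\alpha_x(1-2\alpha_y)]}, \tag{11}$$

*and the leading sample canonical vector attains this limit.*

*Proof.* See Appendix E. □

## 5. CONCLUSIONS

For a Gaussian signal in unknown Gaussian interference, with sample sizes proportional to the dimension, we have found the threshold of blind detection and reception for every condition number bound. Above its own threshold, the eigenmethod is asymptotically minimax exactly when the bound is at least $\kappa_*$. The same argument gives the minimax limit of rank-one Gaussian CCA. For $\kappa<\kappa_*$, loading gives a uniform improvement, but we have not determined the exact minimax SINR when (9) fails.

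## APPENDICES

Unless stated otherwise, limits of random quantities are in probability.

### A. PROOF OF THEOREM 1

We use two published results. Let $\mathbf W_0,\mathbf W_1$ be independent standard complex Wishart matrices with $M/c_0+o(M)$ and $M/c_1+o(M)$ degrees of freedom. Let $\mathbf D$ be deterministic, Hermitian, and bounded, with limiting eigenvalue distribution $F$. For $\beta_0,\beta_1\ge0$, put

$$\mathbf T=\frac{\beta_0\mathbf W_0-\beta_1\mathbf W_1}M,\qquad 
K(g)=\frac{\beta_0}{c_0(1+\beta_0g)}-\frac{\beta_1}{c_1(1-\beta_1g)}.$$

**(R1)** The eigenvalue distribution of $\mathbf D+\mathbf T$ converges to a law whose Stieltjes transform satisfies

$$g(x)=\int\frac{dF(d)}{d-x+K(g(x))}$$

for $\operatorname{Im}x>0$ [22]. By continuity, this also holds for large negative $x$.

**(R2)** If all eigenvalues of $\mathbf D$ lie in the support of $F$, the smallest eigenvalue of $\mathbf D+\mathbf T$ converges to the left endpoint of that law. This is strong asymptotic freeness [23], combined with the convergence of extreme Wishart eigenvalues [24].

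Define $\beta_0,\beta_1$ by

$$\frac{\beta_0}{1+\beta_0\mu_1}=c_0\nu,\qquad \frac{\beta_1}{1-\beta_1\mu_1}=\frac{c_1}{t_1}, \tag{A.1}$$

and set

$$\mathbf H=\mathbf R^{-1/2}\Big[(1-s)\mathbf I+\frac{\beta_0\mathbf S_0-\beta_1\mathbf S_1}M\Big]\mathbf R^{-1/2}. \tag{A.2}$$

**Lemma A.1.** *Under the hypotheses of Theorem 1, with $\nu=0$ also allowed, the smallest eigenvalue of $\mathbf H$ tends to zero. The next exceeds a positive constant with probability tending to one. The lowest unit eigenvector $\boldsymbol\phi$ satisfies $|\boldsymbol\eta^H\boldsymbol\phi|^2\to\varrho(s)$.*

*Proof.* Rotate the signal-bearing snapshots so that the symbol vector has only one nonzero entry. Then

$$\mathbf H=\mathbf H_0-\beta_1\mathbf p\mathbf p^H,\qquad 
\mathbf H_0=\mathbf Q^{-1}-s\mathbf I+\mathbf T,\qquad 
\mathbf p=\frac{\mathbf z+\sqrt\gamma\,\|\mathbf b\|\boldsymbol\eta}{\sqrt M},$$

where $\mathbf z$ is standard Gaussian and independent of $\mathbf H_0$. Note that $\mathbf Q^{-1}\succeq\mathbf I$.

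*Step 1: positivity of $\mathbf H_0$.* Let $F$ be the limiting eigenvalue distribution of $\mathbf Q^{-1}$, and $F_\eta$ its limiting spectral measure at $\boldsymbol\eta$. Put

$$\mu(\omega)=\int\frac{dF(d)}{d+\omega},\qquad x(\omega)=K(\mu(\omega))-s-\omega.$$

By (A.1), $x(0)=0$. Also $x'(\omega)=\vartheta(\omega)-1$, where

$$\vartheta(\omega)=\frac{-\mu'}{\mu^2}\left[\frac1{c_0}\Big(\frac{\beta_0\mu}{1+\beta_0\mu}\Big)^2+\frac1{c_1}\Big(\frac{\beta_1\mu}{1-\beta_1\mu}\Big)^2\right],\qquad \vartheta(0)=\vartheta.$$

Where $\beta_1\mu<1$, both factors are nonincreasing in $\omega$, the first by the Cauchy–Schwarz inequality. Choose $\delta\in(0,1)$ so small that

$$\beta_1\mu(-\delta)<1,\qquad \vartheta(-\delta)<1,\qquad x_0:=x(-\delta)>0. \tag{A.3}$$

Then $x(\cdot)$ has an analytic inverse $\omega(\cdot)$ on $(-\infty,x_0)$, with $\omega'(0)=-1/(1-\vartheta)$.

By (R1), the limiting Stieltjes transform of $\mathbf H_0$ equals $\mu(\omega(x))$ for large negative $x$. It therefore continues analytically, with real values, along $(-\infty,x_0)$. By Stieltjes inversion, the limiting law has no mass there.

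To exclude stray eigenvalues, fix a small $\xi>0$ and lower the eigenvalues of $\mathbf Q^{-1}$ as follows. Replace $\lceil\xi M\rceil$ of them by 1, and round the others down to $1+\xi\mathbb Z$. Pass to a subsequence on which all frequencies converge, and replace each value of zero limiting frequency by 1.

The resulting matrix is at most $\mathbf Q^{-1}$ and satisfies the hypothesis of (R2). Its limiting law tends to $F$ as $\xi\to0$, so the strict inequalities (A.3) persist. The preceding argument and (R2) give $\mathbf H_0\succeq(x_0/2)\mathbf I$ with probability tending to one. Since this works within every subsequence, it holds for the full sequence.

*Step 2: the resolvent.* Let $\mathbf G(x)=(\mathbf H_0-x\mathbf I)^{-1}$. We claim that

$$\frac{\operatorname{tr}\mathbf G(x)}M\to\mu(\omega(x)),\qquad 
\boldsymbol\eta^H\mathbf G(x)\boldsymbol\eta\to\int\frac{dF_\eta(d)}{d+\omega(x)}, \tag{A.4}$$

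uniformly near $x=0$, together with derivatives. By Step 1 and Vitali's theorem, it suffices to consider large negative $x$. The first limit is then (R1).

For the second, take $\mathbf Q^{-1}=\operatorname{diag}(d_i)$. Write $\mathbf T=\mathbf Z\mathbf B\mathbf Z^H/M$, with $\mathbf Z$ standard Gaussian and $\mathbf B$ diagonal. Let $\boldsymbol\zeta_i$ be row $i$ of $\mathbf Z$, let $\mathbf Z_i$ consist of the other rows, and put $\mathbf D_i=\operatorname{diag}(d_j-s-x)_{j\ne i}$. The Schur complement and Woodbury formulas give

$$\frac1{G_{ii}}=d_i-s-x+\frac{\boldsymbol\zeta_i\boldsymbol\Omega_i\boldsymbol\zeta_i^H}M,\qquad 
\boldsymbol\Omega_i=\mathbf B\Big(\mathbf I+\frac{\mathbf Z_i^H\mathbf D_i^{-1}\mathbf Z_i\mathbf B}M\Big)^{-1}.$$

Each $\boldsymbol\Omega_i$ is independent of $\boldsymbol\zeta_i$. With probability tending to one, these matrices have uniformly bounded norms. Any two differ by a matrix of rank at most two.

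Concentration of Gaussian quadratic forms thus gives

$$\max_i|G_{ii}^{-1}-d_i-\omega_M|\to0$$

for a single random number $\omega_M$. Averaging $G_{ii}$ over $i$ identifies its limit as $\omega(x)$.

For $j\ne i$, the block inverse formula shows that $G_{ji}/G_{ii}$ is, given $\mathbf Z_i$, centered Gaussian with variance $O(1/M)$. Hence $\max_{i\ne j}|G_{ij}|\to0$. The law of $\mathbf G$ is invariant under conjugation by diagonal unitary matrices. Averaged over these matrices, the squared modulus of the off-diagonal part of $\boldsymbol\eta^H\mathbf G\boldsymbol\eta$ is

$$\sum_{i\ne j}|\eta_i|^2|\eta_j|^2|G_{ij}|^2\to0.$$

This proves (A.4).

*Step 3: the lowest eigenpair.* Put $f(x)=\mathbf p^H\mathbf G(x)\mathbf p$. By (A.4) and the independence of $\mathbf z$, the functions $f$, $f'$, and $\boldsymbol\eta^H\mathbf G\mathbf p$ converge uniformly near zero, and

$$f(0)\to\mu_1+\frac{t_1}{c_1}=\frac1{\beta_1},\qquad 
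f'(0)\to\frac{\mu_2+t_2/c_1}{1-\vartheta},\qquad 
|\boldsymbol\eta^H\mathbf G(0)\mathbf p|^2\to\frac{t_1^2}{\gamma c_1}.$$

The equation $\beta_1f(x)=1$ therefore has a root $x_M\to0$. It is an eigenvalue of $\mathbf H$, with eigenvector $\mathbf G(x_M)\mathbf p$ of squared norm $f'(x_M)$. This gives the stated overlap. By interlacing, the other eigenvalues are at least $x_0/2$. □

*Proof of Theorem 1.* If $\|\mathbf R^{1/2}\mathbf w\|=1$, then $\rho(\mathbf w)=|\boldsymbol\eta^H\mathbf R^{1/2}\mathbf w|^2$. The spectral gap in the lemma thus gives, for any random $\mathbf w$ normalized in this way,

$$\|\mathbf H\mathbf R^{1/2}\mathbf w\|\to0\quad\Longrightarrow\quad\rho(\mathbf w)\to\varrho(s). \tag{A.5}$$

The limit of $L_M$ equals $c_0(1-s)/\beta_0$. After whitening and rescaling, the loaded pencil is therefore a pair $(\mathbf C_1,\mathbf C_0)$ of bounded matrices with $\|\mathbf C_0-\mathbf C_1-\mathbf H\|\to0$.

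The matrix $\mathbf C_0$ is bounded away from singularity. For $s<1$, this follows from the loading. For $s=1$, it holds because $\vartheta<1$ forces $c_0<1$. By the lemma, the largest generalized eigenvalue tends to one. Its eigenvector then satisfies the premise of (A.5), which proves (6).

Reserving $k=o(M)$ snapshots does not change $c_0$ or $c_1$. The grid has vanishing mesh and diverging range, so its nearest point to the required loading is an admissible $L_M$.

Given the retained data, $T_L/[1+\gamma\rho(\mathbf w_L)]$ is a ratio of two independent Gamma variables of shape $k$. A union bound gives

$$\Pr\left\{\max_L\left|\frac{T_L}{1+\gamma\rho(\mathbf w_L)}-1\right|>k^{-1/4}\right\}=O(M^2e^{-c\sqrt k}) \tag{A.6}$$

for an absolute $c>0$ and every $\mathbf R$. When $\mathbf h=\mathbf 0$, the same holds with denominator 1. The selected candidate is thus within $o_P(1)$ of the best. □

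### B. PROOF OF THEOREM 3

The unconstrained minimizer in (7) is

$$\varepsilon_0=\frac{c_1+c_0(1+\gamma)}{c_1+c_0(1+\gamma)^2}\in\Big(\frac1{1+\gamma},1\Big).$$

Take $\varepsilon=\max(\varepsilon_0,1/\kappa)$. Then $0\le\theta_0<1$, $\theta_1>0$, and $\Lambda=\theta_0^2/c_0+\theta_1^2/c_1$.

*Proof of (i).* Use the prior (4), and let $E_0$ denote expectation for standard white data. For $\delta>0$, define

$$\mathcal E_{\mathbf e}=\{\mathbf e^H\mathbf S_1\mathbf e\le n(1+\theta_1)(1+\delta)\},\qquad 
\bar{\mathcal L}_{\mathbf e}=\mathcal L_{\mathbf e}\mathbf 1_{\mathcal E_{\mathbf e}}.$$

Under (4), the event $\mathcal E_{\mathbf e}$ has probability tending to one.

Fix two unit vectors and put $q=|\mathbf e^H\mathbf e'|^2$. For a standard Gaussian $\mathbf z$, $\sigma>-1$, and $\sigma^2q<1$,

$$E\exp\Big[\frac\sigma{1+\sigma}\big(|\mathbf e^H\mathbf z|^2+|\mathbf e'^H\mathbf z|^2\big)\Big]=\frac{(1+\sigma)^2}{1-\sigma^2q}. \tag{B.1}$$

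Taking $\sigma=-\theta_0$, each signal-free snapshot contributes to $E_0\bar{\mathcal L}_{\mathbf e}\bar{\mathcal L}_{\mathbf e'}$ the factor

$$(1-\theta_0^2q)^{-1}\le(1-q)^{-\theta_0^2}.$$

For the other snapshots, choose $\sigma\in(0,\theta_1]$ and $\chi\ge0$ such that

$$1+\chi=\frac{1+\theta_1}{1+\sigma}=\frac1{1-\sigma^2q}.$$

They exist by the intermediate value theorem. On $\mathcal E_{\mathbf e}$,

$$\frac{\theta_1}{1+\theta_1}\mathbf e^H\mathbf S_1\mathbf e\le\frac\sigma{1+\sigma}\mathbf e^H\mathbf S_1\mathbf e+n(1+\delta)\chi.$$

By (B.1), these snapshots contribute at most $[e^{2(1+\delta)\chi}/(1+\chi)]^n$. Since $\theta_1\ge\sigma(1+\chi)$,

$$\theta_1^2q\ge\chi(1+\chi)\ge2\chi-\ln(1+\chi).$$

Their contribution is therefore at most $\exp[n(1+2\delta)\theta_1^2q]$. For small $\delta$, there is a fixed $\Lambda'<1$ such that, for all large $M$,

$$E_0\bar{\mathcal L}_{\mathbf e}\bar{\mathcal L}_{\mathbf e'}\le(1-q)^{-\Lambda'M}. \tag{B.2}$$

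For independent uniform $\mathbf e,\mathbf e'$, the density of $q$ is $(M-1)(1-q)^{M-2}$. Thus $\int\bar{\mathcal L}_{\mathbf e}\,d\mathbf e$ has bounded second moment. By Cauchy–Schwarz, an event of vanishing probability for white data also has vanishing probability under (4). This excludes a consistent detector.

Next put $\boldsymbol\Pi=\int\mathbf e\mathbf e^H\bar{\mathcal L}_{\mathbf e}\,d\mathbf e$. By (B.2),

$$E_0\operatorname{tr}\boldsymbol\Pi^2\le(M-1)\int_0^1q(1-q)^{(1-\Lambda')M-2}dq=O(1/M).$$

For any unit-norm receiver,

$$E\big[|\hat{\mathbf w}^H\mathbf e|^2\mathbf 1_{\mathcal E_{\mathbf e}}\big]=E_0[\hat{\mathbf w}^H\boldsymbol\Pi\hat{\mathbf w}]\le(E_0\operatorname{tr}\boldsymbol\Pi^2)^{1/2}\to0.$$

Under (4), a unit vector $\mathbf w$ has

$$\rho(\mathbf w)=\frac{\varepsilon|\mathbf w^H\mathbf e|^2}{1-\theta_0|\mathbf w^H\mathbf e|^2}\le|\mathbf w^H\mathbf e|^2. \tag{B.3}$$

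Hence $V_M(\kappa)\to0$.

*Proof of (ii).* If $\varepsilon=\varepsilon_0$, then $\Lambda>1$ means $\rho_*>0$. Remark 2 and (A.6), applied to the candidate $L=0$, give the claim.

Otherwise, $\varepsilon=1/\kappa>\varepsilon_0$. Choose

$$s=\frac{\theta_0/c_0-\theta_1/c_1}\Lambda.$$

The number $\Lambda(1-s)$ is $\varepsilon/2$ times the derivative of the objective in (7), so $s<1$. Substitution in (8) gives

$$u=\frac{\gamma\theta_1}{c_1\Lambda},\qquad v=\frac{\gamma\theta_0}{c_0\Lambda},\qquad c_1u^2+c_0v^2=\frac{\gamma^2}\Lambda.$$

For every regular sequence and every $s\le1$, we have $u^{-1}\mathbf I\preceq\mathbf Q\preceq\mathbf I$. Consequently,

$$\mu_1,\mu_2\le1,\qquad t_1\ge\gamma/u,\qquad t_2\le\gamma,\qquad \nu\le v/\gamma. \tag{B.4}$$

If $\nu>0$, it follows that $c_0\mu_1\nu\le\theta_0/\Lambda<1$ and $\vartheta\le1/\Lambda$.

If $\nu\le0$, then $s<0$. Increasing $s$ toward zero can only increase $\mathbf Q$, and $\nu$ is continuous in $s$ and positive at zero. We can therefore increase $s$ until $\nu$ is positive but so small that $c_0\mu_1\nu<1$ and $\vartheta\le(1+1/\Lambda)/2$.

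In either case, with the original value of $u$, Theorem 1 gives

$$\varrho\ge\frac{\gamma(1-1/\Lambda)}{2u^2(\gamma+c_1)}>0.$$

This bound does not depend on the sequence. Consistency of the detector follows from (A.6). □

### C. PROOF OF THEOREM 4

Take $\varepsilon=1/\kappa$. As $s$ varies, $(u,v)$ traces the line $\theta_1u+\theta_0v=\gamma$. The maximizer of $\Phi_\kappa$ minimizes $c_1(1+\gamma\bar\rho)u^2+c_0v^2$ on this line, and the minimum is $\gamma^2(1-\bar\rho)$. The Lagrange conditions give

$$c_1(1+\gamma\bar\rho)u=\gamma(1-\bar\rho)\theta_1,\qquad c_0v=\gamma(1-\bar\rho)\theta_0. \tag{C.1}$$

Since $u\ge1$, we have $\bar\rho<1$, $\theta_1>0$, and $0\le c_0v<\gamma$.

*Converse.* Use the prior (4). Given $\mathbf e$,

$$\mu_1=\mu_2=1,\qquad t_j=\gamma/u^j,\qquad \nu=v/\gamma.$$

Thus Lemma A.1 applies, with $\varrho(s)=\bar\rho$. By unitary invariance, its conclusions also hold for random $\mathbf e$. Combining (A.1), (C.1), and $\theta_1=\gamma-(1+\gamma)\theta_0$ yields

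$$(\beta_0,\beta_1)=\frac{1-\bar\rho}{1-(1-\bar\rho)\theta_0}\Big(\theta_0,\frac{\theta_1}{1+\gamma}\Big).$$

These weights are proportional to those in the likelihood (5). Hence, for a constant $C>0$,

$$\mathbf A=CM\big[(1-s)\mathbf I-\mathbf R^{1/2}\mathbf H\mathbf R^{1/2}\big]. \tag{C.2}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf A$, with unit eigenvectors $\mathbf f_j$. Since $\varepsilon\mathbf I\preceq\mathbf R\preceq\mathbf I$, the smallest eigenvalue of $\mathbf R^{1/2}\mathbf H\mathbf R^{1/2}$ tends to zero and the next stays bounded away from zero. Therefore $(\lambda_1-\lambda_2)^{-1}=O_P(1/M)$. By (A.5), also $\rho(\mathbf f_1)\to\bar\rho$.

Given the data, $\mathbf e$ has density proportional to $\exp(\mathbf e^H\mathbf A\mathbf e)$. Its coordinates in the basis $(\mathbf f_j)$ have independent uniform phases. Their squared moduli $(p_2,\dots,p_M)$ have density proportional to

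$$\exp\Big[-\sum_{j\ge2}(\lambda_1-\lambda_j)p_j\Big]\quad\text{on}\quad p_j\ge0,\ \ \sum_{j\ge2}p_j\le1.$$

Conditionally on the others, each $p_j$ is a truncated exponential variable. Its mean is thus at most $(\lambda_1-\lambda_2)^{-1}$.

Let $\mathbf e_\perp$ be the component of $\mathbf e$ orthogonal to $\mathbf f_1$. Every unit-norm receiver satisfies

$$E\big[|\hat{\mathbf w}^H\mathbf e_\perp|^2\mid\text{data}\big]\le(\lambda_1-\lambda_2)^{-1}\to0.$$

So $|\hat{\mathbf w}^H\mathbf e|\le|\mathbf f_1^H\mathbf e|+o_P(1)$. The expression for $\rho$ in (B.3) is continuous and increasing in this overlap. Hence $\rho(\hat{\mathbf w})\le\bar\rho+o_P(1)$ under the prior, which proves the converse.

*Attainment.* Assume (9), and take any regular sequence. Since $(\mathbf I-\mathbf Q)(\mathbf Q-u^{-1}\mathbf I)\succeq0$,

$$t_2\le(1+1/u)t_1-\gamma/u.$$

Consider the quadratic

$$\psi(t)=t^2-c_1-c_0(1+st)^2-\gamma\bar\rho\,[c_1+(1+1/u)t-\gamma/u].$$

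It vanishes at $t=\gamma/u$. It is convex, because $c_0s^2\le c_0v^2/\gamma^2<1$. By (C.1) and $s\theta_0=1-u/\kappa$,

$$\frac u\gamma\,\psi'(\gamma/u)=\frac{2u(1-\bar\rho)}\kappa-\bar\rho(u-1)\ge0.$$

Thus $\psi(t_1)\ge0$. Together with $\mu_2\le1$, this gives $\vartheta<1$ and $\varrho(s)\ge\bar\rho$. Finally, $s\ge0$ and (B.4) give $0<c_0\mu_1\nu\le c_0v/\gamma<1$, so Theorem 1 applies. □

### D. PROOF OF THEOREM 5

The assumption $\rho_*>0$ implies $c_0<1$ and $1<\kappa_*<\infty$. For every finite $\kappa$, direct calculation gives

$$\Phi_\kappa(1)=\rho_*,\qquad 
\Phi_\kappa'(1)=\frac{2(1+\gamma)(c_0+c_1-c_0c_1)}{(\gamma+c_1)^2}\,(\kappa-\kappa_*). \tag{D.1}$$

Moreover, $\gamma(\gamma+c_1u^2)[\Phi_\kappa(s)-\rho_*]$ is a strictly concave quadratic in $s$.

*Proof of (i).* At $\kappa=\kappa_*$, this quadratic has a double root at $s=1$. Hence $s=1$ maximizes $\Phi_{\kappa_*}$. Theorem 4 gives $\limsup V_M(\kappa_*)\le\rho_*$, and the bound extends to every larger class. Remark 2 supplies the matching receiver.

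*Proof of (ii).* Put $s=1-\ell$ with $\ell>0$ small. Uniformly over regular sequences, $\|\mathbf Q-\mathbf I\|=O(\ell)$ and $t_2=t_1^2/\gamma+O(\ell^2)$. The hypotheses of Theorem 1 hold by continuity. Since $\mu_2\le1$,

$$\varrho(s)\ge\frac{1-c_1/t_1^2-c_0(s+1/t_1)^2}{1+\gamma c_1/t_1^2}-O(\ell^2)\ge\Phi_\kappa(1-\ell)-O(\ell^2).$$

The second inequality uses $t_1\ge\gamma/u$ and the fact that the fraction is positive and increasing in $t_1$ on this range. By (D.1), the last expression exceeds $\rho_*$ for a sufficiently small fixed $\ell$.

For $\kappa<\kappa_*$, the quadratic above has one root at 1 and one below 1. The maximizer of $\Phi_\kappa$ lies between them. As $\kappa\uparrow\kappa_*$, the roots merge, so $s\to1$, $u\to1$, and $\bar\rho\to\rho_*<1$. Condition (9) then holds, and Theorem 4 gives the last assertion. □

### E. PROOF OF THEOREM 7

Put

$$\Delta=\frac{r^2}{1-r^2},\qquad \gamma=\frac\Delta{\alpha_y},\qquad c_1=\frac{\alpha_x}{\alpha_y},\qquad c_0=\frac{\alpha_x}{1-\alpha_y}.$$

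Every model in $\mathcal D_r$ can be written as $\mathbf x=\sqrt{\alpha_y}\,\mathbf h\,\zeta+\mathbf u$. Here $\zeta$ is the unit-variance canonical variate of $\mathbf y$, the vector $\mathbf u\sim\mathcal{CN}(\mathbf 0,\mathbf R)$ is independent of $\mathbf y$, and $\mathbf h^H\mathbf R^{-1}\mathbf h=\gamma$. The true canonical vector is proportional to $\mathbf R^{-1}\mathbf h$, so

$$\mathcal A(\mathbf w)=\frac{(1+\Delta)\rho(\mathbf w)}{1+\Delta\rho(\mathbf w)}. \tag{E.1}$$

Substitution in (2) gives

$$\rho_*=\frac{(1-\alpha_x)\Delta^2-\dfrac{\alpha_x\alpha_y}{1-\alpha_y}(1+\Delta)^2}{\Delta(\Delta+\alpha_x)}.$$

This has the sign of $r-r_c$. When it is positive, inserting it in (E.1) gives the limit in (11).

*Attainment.* Let $\mathbf X,\mathbf Y$ be the data matrices, with $N$ columns. Given $\mathbf Y$, apply a unitary transformation on the right that takes its row space to the first $n$ coordinates. Then $\mathbf X$ has the form (3), with $m=N-n$ and $\|\mathbf b\|^2/n\to1$. The leading sample canonical vector is the output of the eigenmethod, so Remark 2 applies.

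*Converse.* Following [19], draw $\mathbf d\in\mathbb C^n$ with density proportional to $(1+\|\mathbf d\|^2)^{-N}$. Give $\mathbf y$ the covariance $(\mathbf I+\mathbf d\mathbf d^H)^{-1}$. The joint density of $(\mathbf d,\mathbf Y)$ is then proportional to

$$\exp\big(-\|\mathbf Y\|_F^2-\|\mathbf Y^H\mathbf d\|^2\big).$$

Thus, given $\mathbf Y$, the row vector $\mathbf d^H\mathbf Y$ is standard Gaussian in the row space of $\mathbf Y$.

Independently draw $(\mathbf R,\mathbf h)$ from (4), with $\varepsilon=\varepsilon_0$ if $r<r_c$ and $\varepsilon=1/\kappa_*$ if $r>r_c$. Set

$$\mathbf X=\mathbf h\,\mathbf d^H\mathbf Y+\mathbf R^{1/2}\mathbf Z,$$

with $\mathbf Z$ standard Gaussian. After the rotation above, this is exactly model (3), independently of $\mathbf Y$. Any procedure based on $(\mathbf X,\mathbf Y)$ is therefore a randomized procedure for (3), and the bounds under the prior in Appendices B and C apply. For the null hypothesis, take the same $\mathbf Y$ and an independent standard Gaussian $\mathbf X$.

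It remains to make the canonical correlation exactly $r$. The variance of $\mathbf d^H\mathbf y$ given $\mathbf d$ is

$$B=\frac{\|\mathbf d\|^2}{1+\|\mathbf d\|^2}\sim\operatorname{Beta}(n,N-n),$$

so $B=\alpha_y+O_P(N^{-1/2})$. Replacing $\mathbf h$ by $\sqrt{\alpha_y/B}\,\mathbf h$ puts every model in $\mathcal D_r$ and does not change the function $\rho$.

Given $(\mathbf d,\mathbf Y,\mathbf e)$, this replacement shifts the mean of $\mathbf R^{-1/2}\mathbf X$ by a matrix of Frobenius norm

$$\sqrt\gamma\,\big|\sqrt{\alpha_y/B}-1\big|\,\|\mathbf Y^H\mathbf d\|=O_P(1).$$

A Gaussian shift of bounded norm has a likelihood ratio of bounded second moment. Events of vanishing probability therefore keep vanishing probability. This transfers both the testing and the estimation bounds to $\mathcal D_r$. □

## REFERENCES

[1] J. Yang, F. Yang, H.-S. Xi, W. Guo, and Y. Sheng, "Robust adaptive modified Newton algorithm for generalized eigendecomposition and its application," *EURASIP Journal on Advances in Signal Processing*, 2007.

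[2] T. M. Lok, T. F. Wong, and J. S. Lehnert, "Blind adaptive signal reception for MC-CDMA systems in Rayleigh fading channels," *IEEE Transactions on Communications*, vol. 47, 1999.

[3] J. Chen, J. Wang, X.-M. Shan, N. Ge, and X.-G. Xia, "Performance analysis of the matrix pair beamformer with matrix mismatch," arXiv:1009.5979, 2010.

[4] R. Scheibler and N. Ono, "Fast independent vector extraction by iterative SINR maximization," arXiv:1910.10654, 2019.

[5] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 10, 1974.

[6] X. Mestre and M. A. Lagunas, "Finite sample size effect on minimum variance beamformers: optimum diagonal loading factor for large arrays," *IEEE Transactions on Signal Processing*, vol. 54, 2006.

[7] Z. Cheng, S. Chen, and D. Song, "Fundamental limits of adaptive beamforming under finite training," arXiv:2609.06136, 2026.

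[8] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Annals of Probability*, vol. 33, 2005.

[9] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statistica Sinica*, vol. 17, 2007.

[10] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Annals of Statistics*, vol. 41, 2013.

[11] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: spiked random matrix models," *Annals of Statistics*, vol. 46, 2018.

[12] R. R. Nadakuditi and J. W. Silverstein, "Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples," *IEEE Journal of Selected Topics in Signal Processing*, vol. 4, 2010.

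[13] I. M. Johnstone and A. Onatski, "Testing in high-dimensional spiked models," *Annals of Statistics*, vol. 48, 2020.

[14] M. Gavish, W. Leeb, and E. Romanov, "Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices," *Information and Inference*, vol. 12, 2023.

[15] Z. Bao, J. Hu, G. Pan, and W. Zhou, "Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case," *Annals of Statistics*, vol. 47, 2019.

[16] A. Bykhovskaya and V. Gorin, "High-dimensional canonical correlation analysis," arXiv:2306.16393, 2023.

[17] C. Gao, D. Garber, N. Srebro, J. Wang, and W. Wang, "Stochastic canonical correlation analysis," *Journal of Machine Learning Research*, vol. 20, 2019.

[18] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, Springer, 3rd edition, 2005.

[19] J. Kiefer and R. Schwartz, "Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems," *Annals of Mathematical Statistics*, vol. 36, 1965.

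[20] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Transactions on Information Theory*, vol. 64, 2018.

[21] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Advances in Mathematics*, vol. 227, 2011.

[22] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *Journal of Multivariate Analysis*, vol. 54, 1995.

[23] B. Collins and C. Male, "The strong asymptotic freeness of Haar and deterministic matrices," *Annales Scientifiques de l'École Normale Supérieure*, vol. 47, 2014.

[24] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer, 2nd edition, 2010.
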